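# A cubic law for the penalized least trimmed squares in sparse models

Claude

*Autonomous unpublished manuscript*

### Abstract

The penalized least trimmed squares (LTS) estimator is a standard robust substitute for the lasso. Zuo (2025) gave finite sample bounds for its estimation error and for its prediction error on the retained observations, and asked for sharper ones. We determine how accurate the estimator can be when a fixed proportion of the sample is trimmed, the errors are $N(0,\sigma^2)$, the covariates are bounded, and $p\ge n^2$.

For signals of $\ell_1$ norm at most $R$, with $R\ge C\sigma$, the worst-case prediction error over all observations has exact order $\min\{R^2,\ \sigma^{-1}R^3\sqrt{(\log p)/n}\}$. The corresponding bound for the lasso is linear in $R$. For bounded orthonormal covariates and $s$-sparse signals of $\ell_2$ norm $B\sigma\ge\sigma$, a sample size of order $B^2s^3\log p$ is necessary and sufficient. Above it the estimator attains the lasso rate, and below it the estimator can miss a fixed fraction of the signal. The lower bounds use no outliers and hold for all elastic net penalties simultaneously.

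**Key words and phrases:** penalized least trimmed squares, sparse regression, finite sample lower bound, bounded orthonormal system, incoherence.

**Running title:** A cubic law for the penalized LTS.

## 1 Introduction

### 1.1 The model and the penalized least trimmed squares

Consider the linear model
$$y_i=v_i^\top\beta_0+e_i,\qquad v_i=(1,x_i^\top)^\top\in\mathbb R^p,\qquad i=1,\dots,n,$$
with design matrix $X=(v_1,\dots,v_n)^\top$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of $X$. Let $r_i(\beta)=y_i-v_i^\top\beta$, and let $Q(\beta)$ be the sum of the $h$ smallest values of $r_i(\beta)^2$. The LTS estimator of Rousseeuw (1984) minimizes $Q$. For sparse models, Alfons et al. (2013) added a lasso penalty and Kurnaz et al. (2018) an elastic net penalty.

**Definition 1.1** Fix $\alpha\in(0,1/2)$. A *tuning* is a triple $(h,\lambda_1,\lambda_2)$ with $n/2\le h\le(1-\alpha)n$ and with $\lambda_1,\lambda_2\ge0$ not both zero. A *penalized LTS estimator* $\widehat\beta$ is any global minimizer of
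$$Q(\beta)+n\,\mathrm{Pen}(\beta),\qquad \mathrm{Pen}(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2. \tag{1}$$

Minimizers exist because (1) is continuous and coercive. Every statement below covers all of them. We study the estimation error $\|\widehat\beta-\beta_0\|_2^2$ and the prediction error
$$\mathrm{PE}=\frac1n\|X(\widehat\beta-\beta_0)\|_2^2 .$$
For i.i.d. rows we also consider the out-of-sample error $\mathrm{PE}_{\rm out}=(\widehat\beta-\beta_0)^\top \mathbb E[v_1v_1^\top](\widehat\beta-\beta_0)$.

### 1.2 Existing bounds and their limits

Zuo (2025), hereafter Z25, sets out to bound the estimation error and PE in finite samples. Two gaps remain.

First, Theorem 3.1 of Z25 controls the prediction error only on the $h$ retained rows. Its bound is at least $4\sigma^2n^{-1}\log\binom nh$, which does not vanish for a fixed trimming proportion.

Second, Theorem 3.2 of Z25 controls the estimation error under a restrictive hypothesis. For every set $H$ of $h$ rows, $X_H^\top X_H/n$ must be entrywise within $1/(32k)$ of the identity. Here $k\ge\max\{s,(p-s)/20\}$ and $s$ is the sparsity of $\beta_0$. It follows that $p\le21k$, so these Gram matrices are strictly diagonally dominant and $p\le h$. The intercept entry also forces $n-h<n/p$.

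Z25 closes by asking for sharper versions of both theorems. For random designs it points to, among others, the work of Guédon et al. (2007) on bounded orthogonal systems.

The closest other guarantee we know is that of Yang et al. (2018). It treats local minima under Gaussian designs, allows outliers, and bounds the squared estimation error by a multiple of $(s+n-h)(\log p)/n$. This does not vanish for a fixed trimming proportion either. Loh (2017) obtains the rate $s(\log p)/n$ for stationary points near $\beta_0$ of smooth robust losses, under sub-Gaussian designs.

On the negative side, Stefanski (1991) showed that high breakdown estimators can be very inefficient on designs with high leverage. Chen et al. (2020) used rare covariate values to prove lower bounds for convex losses under contamination. We know of no earlier matching bounds for the penalized LTS.

One might hope that a better analysis would give the penalized LTS all the guarantees of the lasso, at least on clean data. The table shows that it cannot. Here $R$ bounds $\|\beta_0\|_1$ and $B\sigma$ bounds $\|\beta_0\|_2$.

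| | Lasso (known guarantee) | Penalized LTS (exact order) |
|---|---|---|
| Worst-case PE, bounded designs | $\sigma R\sqrt{(\log p)/n}$ | $\min\{R^2,\ \sigma^{-1}R^3\sqrt{(\log p)/n}\}$ |
| Sample size, bounded orthonormal designs | $s^2\log p$ suffices | $B^2s^3\log p$ |

Section 2 constructs a design on which every tuning fails. Section 3 derives the lower bounds from it and proves matching upper bounds. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

*Conventions.* Put $\omega=\sqrt{(\log p)/n}$ and $\varepsilon=\alpha/10$, and fix $K\ge\varepsilon^{-1/2}$. A design is *bounded* if all its entries lie in $[-K,K]$. It is *bounded orthonormal* if, in addition, its rows are i.i.d. with $\mathbb E[v_1v_1^\top]=I_p$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $K$ and may change from line to line. We assume $n\ge n_0(\alpha,K)$ and, except in Proposition 2.1, $n^2\le p\le e^n$. Dividing $y$, $\beta$ and $\lambda_1$ by $\sigma$ reduces everything to $\sigma=1$, which we assume in all lemmas and proofs. Define $T$ by $P(|N(0,1)|>T)=\varepsilon$.

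## 2 A design on which every tuning fails

**Definition 2.1** Let $s\le\sqrt n$ be a power of two. Let $a_1,\dots,a_s$ be the rows of an $s\times s$ Hadamard matrix, with $a_1=(1,\dots,1)$. The rows of the design $\mathcal D_s$ are i.i.d. copies of $v=(1,u,z)$, where $u\in\mathbb R^s$ and $z\in\mathbb R^{p-1-s}$. They are of three types.

* *Signal rows* (probability $\varepsilon$): $z=0$, and $u$ is uniform on the $2s$ vectors $\pm\varepsilon^{-1/2}a_j$.
* *Blank rows* (probability $\varepsilon$): $u=0$ and $z=0$.
* *Dense rows* (probability $1-2\varepsilon$): $u=0$, and the coordinates of $z$ are i.i.d. centered uniform variables of variance $1/(1-2\varepsilon)$.

Split coefficient vectors accordingly as $\beta=(\beta_1,\beta_u,\beta_z)$, and take $\beta_0=(0,\,(R/s)a_1,\,0)$.

This design is bounded orthonormal, and $|z_j|\le2$. The signal has $\|\beta_0\|_1=R$ and $\|\beta_0\|_2^2=R^2/s$. Moreover, $v^\top\beta_0=0$ unless $u=\pm\varepsilon^{-1/2}a_1$. We call these exceptional rows the *peak rows*.

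We need four lemmas. The first is a standard deviation inequality, of the kind used for Lipschitz losses by van de Geer (2008).

**Lemma 2.1** Let $(w_i,e_i)$, $i\le n$, be independent, with $w_i\in\mathbb R^p$ and $\max_j\sum_iw_{ij}^2\le K^2n$ almost surely. Let $f(e,\cdot)$ be $\ell$-Lipschitz with $f(e,0)=0$. For each $r>0$, with probability at least $1-2p^{-9}$,
$$\sup_{\|\theta\|_1\le r}\Big|\sum_{i=1}^n\big\{f(e_i,w_i^\top\theta)-\mathbb Ef(e_i,w_i^\top\theta)\big\}\Big|\le18K\ell r\,n\omega .$$

**Proof:** Symmetrization and contraction; see the Appendix. □

Given the row types, partition the dense rows into $b=\lfloor(\log p)/20\rfloor$ blocks $G_1,\dots,G_b$ of size at most $2n/b$. For a vector $\eta$ indexed by the dense rows, put $\|\eta\|_*=\max_l\|\eta_{G_l}\|_2$. Let $Z$ be the matrix formed by the $z$-parts of the dense rows.

**Lemma 2.2** With probability at least $1-n^{-3}$, every $\eta$ can be written as $\eta=Zg$ with
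$$\|g\|_1\le4\|\eta\|_*,\qquad \|g\|_2\le4n^{-4/5}\|\eta\|_* .$$

**Proof:** Duality and a net argument; see the Appendix. □

**Lemma 2.3** For every $C_1>0$ there is a constant $M$, depending only on $C_1$ and $K$, for which the following holds with probability at least $1-n^{-3}$. If $\|\theta\|_1\le C_1/\omega$ and $|v_i^\top\theta|\le10$ on at least $n/4$ dense rows, then
$$|\theta_1|\le M,\qquad\|\theta_z\|_2\le M,\qquad\sum_{i\ \rm dense}|v_i^\top\theta|\le Mn .$$

**Proof:** Lemma 2.1 and an anti-concentration bound; see the Appendix. □

**Lemma 2.4** Fix $M$, and let the constants depend on it. With probability at least $1-n^{-3}$, the following statements hold.

(i) $\|e\|_2^2\le2n$. At most $3\varepsilon n$ rows are not dense. At least $(1-\alpha)n$ dense rows have $|e_i|\le T$. Each of the $2s$ nonzero values of $u$ occurs between $\varepsilon n/(4s)$ and $\varepsilon n/s$ times.

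(ii) For every interval $I$, at most $C(n|I|/s+\log n)$ peak rows have $e_i\in I$.

(iii) For every interval $I\subset[-M-2,M+2]$ with $|I|\ge C(\log n)/n$, at least $cn|I|$ blank rows have $e_i\in I$.

**Proof:** Chernoff bounds; see the Appendix. □

These lemmas lead to the main result.

**Theorem 2.1** There is a constant $C_0\ge1$ with the following property. Consider the model of Definition 2.1 with
$$C_0\le s\le\sqrt n,\qquad R\ge C_0\sigma,\qquad sR\,\omega\ge C_0\sigma. \tag{2}$$
With probability at least $1-n^{-2}$, simultaneously for all tunings,
$$\mathrm{PE}_{\rm out}=\|\widehat\beta-\beta_0\|_2^2\ge\frac{\|\beta_0\|_2^2}{16},\qquad \mathrm{PE}\ge\frac{\|\beta_0\|_2^2}{32}.$$

**Proof:** If $\widehat\beta$ were close to $\beta_0$, we could lower (1) by subtracting $\beta_0$ from it and exchanging the retained peak rows for other rows. The Appendix gives the details. □

**Remarks 2.1**

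**(i)** The theorem covers every data-driven choice of the tuning, including an oracle choice.

**(ii)** Condition (2) has a simple reading. Keeping the signal costs about $n\lambda_1R$ in penalty, while giving up the peak rows costs about $\sigma^2n/s$ in fit. For $\lambda_1\asymp\sigma\omega$, these balance at $sR\omega\asymp\sigma$.

The main work is to show that a smaller $\lambda_1$ does not help. Small penalties cannot be dismissed as overfitting, since minimum $\ell_1$ norm interpolation can be consistent (Wang et al. (2022)). The blank rows let us prove that the cost of the exchange decreases in proportion to $\lambda_1$.

**(iii)** The signal is a Walsh version of the Dirac comb of Donoho and Stark (1989). Lemma 2.2 is a form of the random polytope estimate of Litvak et al. (2005), and its proof uses the blocking idea of Montgomery-Smith (1990). □

A weaker form of the failure already occurs in a saturated two-level factorial experiment, whose design is exactly orthogonal.

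**Proposition 2.1** Let $p=n=2^d$ and $X=((-1)^{i\cdot j})_{i,j\in\mathbb F_2^d}$. Let $\beta_0$ equal $R/s$ on a subspace of cardinality $s\ge4/\alpha$ and zero elsewhere. Suppose that $sR>60\sigma\sqrt n/\alpha$. With probability at least $1-1/n$, all tunings with $\lambda_2=0$ give
$$\mathrm{PE}=\|\widehat\beta-\beta_0\|_2^2\ge\min\{\|\beta_0\|_2^2/16,\ \sigma^2/400\}.$$

**Proof:** A simpler version of the same exchange; see the Appendix. □

## 3 Sharp finite sample prediction and estimation error bounds

### 3.1 Prediction error

Both upper bounds rest on an inequality for clipped prediction errors. Let $S$ be the support of $\beta_0$.

**Lemma 3.1** There is a constant $\Lambda=\Lambda(\alpha,K)$ with the following property. Let $X$ be fixed, with column norms at most $K\sqrt n$, and take $\lambda_1=\Lambda\omega$ and $\lambda_2=0$. With probability at least $1-n^{-2}$, the vector $\theta=\widehat\beta-\beta_0$ either has $\|\theta\|_1<1/n$ or satisfies
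$$\|\theta\|_1\le4\min\{\|\beta_0\|_1,\|\theta_S\|_1\},\qquad\sum_{i=1}^n\min\{(v_i^\top\theta)^2,1\}\le Cn\omega\|\theta\|_1. \tag{3}$$

**Proof:** We compare $Q$ with a sum of capped squares, which avoids a union bound over subsets. See the Appendix. □

Call a tuning *standard* if $\lambda_1=\Lambda\sigma\omega$ and $\lambda_2=0$.

**Theorem 3.1** Let $R\ge C\sigma$, and put
$$\Psi=\min\Big\{R^2,\ \frac{R^3}{\sigma}\sqrt{\frac{\log p}{n}}\Big\}.$$

(i) For every bounded design and every $\beta_0$ with $\|\beta_0\|_1\le R$, a standard tuning gives $\mathrm{PE}\le C\Psi$ with probability at least $1-1/n$. If the rows are i.i.d., the same holds for $\mathrm{PE}_{\rm out}$.

(ii) There are a bounded orthonormal design and a $\beta_0$ with $\|\beta_0\|_1=R$ such that, with probability at least $1-1/n$, all tunings give $\mathrm{PE}\ge c\Psi$ and $\mathrm{PE}_{\rm out}\ge c\Psi$. The bound on PE also holds for some fixed bounded design.

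**Proof:** Combine Lemma 3.1 with Theorem 2.1; see the Appendix. □

**Remarks 3.1**

**(i)** The worst-case value of $\mathrm{PE}/\sigma^2$ can be made to vanish exactly when $R/\sigma=o((n/\log p)^{1/6})$. For the lasso, $R/\sigma=o((n/\log p)^{1/2})$ suffices (Bühlmann and van de Geer (2011), Corollary 6.1). Hence no sharpening of Theorem 3.1 of Z25 can give the lasso bound on all $n$ rows.

**(ii)** By (3), the squared errors clipped at $\sigma^2$ still average $O(\sigma R\omega)$. The excess comes from $O(nR\omega/\sigma)$ rows, so a criterion that omits a fixed proportion of the rows can miss it. □

### 3.2 Estimation error

Theorem 3.2 of Z25 requires incoherence to survive the deletion of any $n-h$ rows. We now find how many deletions it must survive.

**Definition 3.1** A matrix $X$ is *$(s,m)$-incoherent* if every entry of $X_H^\top X_H/n-I_p$ is at most $1/(32s)$ in absolute value, for every set $H$ of at least $n-m$ rows.

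For $m=0$ this is the usual incoherence condition for the lasso (Rigollet and Hütter (2017)).

**Theorem 3.2** Put $m_*=(R/\sigma)\sqrt{n\log p}$.

(i) Let $\beta_0$ have at most $s\ge1$ nonzero entries and $\|\beta_0\|_1\le R$. Let $X$ be $(s,Cm_*)$-incoherent. With probability at least $1-n^{-2}$, a standard tuning gives
$$\|\widehat\beta-\beta_0\|_2^2\le C\sigma^2\,\frac{s\log p}{n}. \tag{4}$$

(ii) Let $C\sigma\le R\le\sigma/\omega$. There are an integer $s$, a fixed bounded $(s,cm_*)$-incoherent design, and an $s$-sparse $\beta_0$ with $\|\beta_0\|_1=R$, for which the following holds. With probability at least $1-1/n$, all tunings give
$$\|\widehat\beta-\beta_0\|_2^2\ge\frac{\|\beta_0\|_2^2}{16}\ge c\Big(\frac R\sigma\Big)^4\sigma^2\,\frac{s\log p}{n}.$$

**Proof:** For (i), delete the rows on which the clipping in (3) is active. Part (ii) uses a realization of $\mathcal D_s$. See the Appendix. □

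**Corollary 3.1** Let $B\ge1$ and $s\ge C$. Consider bounded orthonormal designs, and signals with at most $s$ nonzero entries and $\|\beta_0\|_2\le B\sigma$.

(i) If $n\ge CB^2s^3\log p$, then for every such design and signal, a standard tuning gives (4) with probability at least $1-1/n$.

(ii) If $n\le cB^2s^3\log p$, then for some such design and signal, with probability at least $1-1/n$, all tunings give $\|\widehat\beta-\beta_0\|_2^2\ge B^2\sigma^2/16$.

**Proof:** Apply Theorems 3.2(i) and 2.1; see the Appendix. □

**Remarks 3.2**

**(i)** Changing $n$ by a constant factor takes the worst-case error from the order of $\|\beta_0\|_2^2$ to the lasso rate.

**(ii)** Once $n\ge Cs^2\log p$, a bounded orthonormal design is $(s,0)$-incoherent with high probability, and the lasso satisfies (4) for every $B$. In the range $s^2\log p\ll n\ll B^2s^3\log p$, the lasso therefore succeeds on the same data on which every penalized LTS estimator fails. □

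## 4 Concluding remarks

For a fixed trimming proportion, the bounds of Z25 can be replaced by bounds that are free of $\log\binom nh$, cover all rows, and allow $p\gg n$. A real cost of trimming remains. It is cubic in the $\ell_1$ norm for prediction and cubic in the sparsity for the sample size. For a given signal, the worst-case sample size also grows as the noise level falls.

Our results concern global minimizers of the penalized criterion (1). They do not address a local search started near $\beta_0$, the constrained form of the estimator, or general $\ell_\gamma$ penalties. We have not optimized the constants or $n_0$, and the sharp dependence on $\alpha$ as $\alpha\to0$ remains open.

## Appendix: Proofs of main results

**Proof of Lemma 2.1**

Let $W$ be the supremum, and let $\xi_i$ be independent random signs. We use the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12). For convex increasing $F$ and contractions $\phi_i$ vanishing at zero, it states that
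$$\mathbb EF\Big(\tfrac12\sup_t\Big|\sum_i\xi_i\phi_i(t_i)\Big|\Big)\le\mathbb EF\Big(\sup_t\Big|\sum_i\xi_it_i\Big|\Big),$$
where $t$ ranges over a bounded subset of $\mathbb R^n$. Together with symmetrization, this gives for $a>0$
$$\mathbb Ee^{aW}\le\mathbb E\exp\Big(4a\ell r\Big\|\sum_i\xi_iw_i\Big\|_\infty\Big)\le2p\exp(8a^2\ell^2r^2K^2n).$$
Hence $P(W>x)\le2p\exp\{-x^2/(32\ell^2r^2K^2n)\}$. Take $x=18K\ell rn\omega$. □

**Proof of Lemma 2.2**

Condition on the row types. The norm dual to $\|\cdot\|_*$ is $\|w\|_\#=\sum_l\|w_{G_l}\|_2$. Fix $w$ with $\|w\|_\#=1$, and let $\zeta$ be a column of $Z$.

The variables $V_l=\zeta_{G_l}^\top w_{G_l}$ are independent and symmetric. They satisfy $\mathbb EV_l^2\ge\|w_{G_l}\|_2^2$ and $\mathbb EV_l^4\le3(\mathbb EV_l^2)^2$. The Paley–Zygmund inequality gives $P(V_l\ge\|w_{G_l}\|_2/2)\ge3/32$. Therefore
$$P(\zeta^\top w\ge1/2)\ge(3/32)^b\ge p^{-0.12}.$$
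Put $J=\lceil p^{4/5}\rceil\ge n^{8/5}$. There are at least $p/2$ independent columns, so the expected number with $\zeta^\top w\ge1/2$ is at least $2J$. The actual number is below $J$ with probability at most $e^{-J/4}$.

The unit sphere of $\|\cdot\|_\#$ has a $1/(8\sqrt n)$-net, in that norm, with at most $(1+16\sqrt n)^n$ points. Also $|\zeta^\top w'|\le2\sqrt n\|w'\|_\#$ for all $w'$. Thus, outside an event of probability $(1+16\sqrt n)^ne^{-J/4}\le n^{-3}$, every $w$ has at least $J$ columns with $\zeta^\top w\ge\|w\|_\#/4$.

Let $\mathcal C=\{g:\|g\|_1\le1,\ \|g\|_\infty\le1/J\}$. Averaging those $J$ columns shows that the support function of the compact convex set $Z\mathcal C$ is at least $\|w\|_\#/4$. Hence $Z\mathcal C\supset\{\eta:\|\eta\|_*\le1/4\}$. Every $g\in\mathcal C$ has $\|g\|_2\le J^{-1/2}\le n^{-4/5}$, and rescaling completes the proof. □

**Proof of Lemma 2.3**

Condition on the row types, and let $N$ be the number of dense rows. Put $\Gamma=18KC_1$. Apply Lemma 2.1 with $w_i=v_i\mathbf 1(i\text{ dense})$ and $r=C_1/\omega$ to the two 1-Lipschitz functions
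$$|x|\qquad\text{and}\qquad\phi(x)=\min\{(|x|-10)_+,\,8\Gamma\}.$$
With probability at least $1-4p^{-9}$, both centered sums are at most $\Gamma n$ in absolute value on the whole $\ell_1$ ball.

Take $\theta$ as in the statement, and let $V=\theta_1+z^\top\theta_z$ for a fresh dense row $z$. At least $n/4$ of the $N$ values $\phi(v_i^\top\theta)$ vanish. Hence
$$N\,\mathbb E\phi(V)\le8\Gamma(N-n/4)+\Gamma n=8\Gamma(N-n/8).$$
With $A_0=10+8\Gamma$, it follows that $P(|V|<A_0)\ge n/(8N)\ge1/8$.

If $\theta_z\neq0$, then $V$ has a log-concave density and variance at least $\|\theta_z\|_2^2$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala (2007), Lemma 5.5). Thus $\|\theta_z\|_2\le16A_0$.

Chebyshev's inequality gives $P(|z^\top\theta_z|>5\|\theta_z\|_2)<1/8$, so $|\theta_1|\le A_0+5\|\theta_z\|_2\le81A_0$. Finally,
$$\sum_{i\ \rm dense}|v_i^\top\theta|\le n(|\theta_1|+2\|\theta_z\|_2)+\Gamma n.$$
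We may take $M=113A_0+\Gamma$. □

**Proof of Lemma 2.4**

Part (i) follows from the chi-square and binomial Chernoff bounds. The three kinds of counts have means $2\varepsilon n$, at least $(1-3\varepsilon)n$, and $\varepsilon n/(2s)\ge\varepsilon\sqrt n/2$, respectively.

For (ii), cover $[-\sqrt{2n},\sqrt{2n}]$ by at most $n^2$ consecutive cells of length $s(\log n)/n$. By (i), these contain all the errors. The number of peak rows with error in a given cell is binomial with mean at most $\log n$. It exceeds $10\log n$ with probability at most $n^{-13}$. Take a union bound, and note that $I$ meets at most $2+n|I|/(s\log n)$ cells.

For (iii), cover $[-M-2,M+2]$ by at most $n$ consecutive cells of length $w=C'(\log n)/n$. The number of blank rows with error in a given cell has mean at least $c'nw$, where $c'$ depends only on $\alpha$ and $M$. Choose $C'=40/c'$. The count then falls below half its mean with probability at most $n^{-5}$. Take a union bound, and note that an interval of length $|I|\ge4w$ contains at least $|I|/(2w)$ cells. □

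**Proof of Theorem 2.1**

Put $C_1=36T$, take $M$ from Lemma 2.3, and work on the intersection of the events in Lemmas 2.2–2.4. This event has probability at least $1-n^{-2}$ and does not involve the tuning. The constants $c,C$ below do not depend on $C_0$, which is chosen last.

Fix a tuning and a minimizer $\widehat\beta$. Write $\theta=\widehat\beta-\beta_0$ and $r_i=r_i(\widehat\beta)=e_i-v_i^\top\theta$. Let $H$ index $h$ smallest values of $|r_i|$, and put $\tau=\max_{i\in H}|r_i|$. Suppose, for a contradiction, that
$$\|\theta_u\|_2\le\|\beta_0\|_2/4. \tag{5}$$

*Step 1: the penalty saved by removing the signal.* By (5), $\|\theta_u\|_1\le R/4$. The vectors $\widehat\beta$ and $\theta$ agree outside the $u$-block. On that block, $\|\widehat\beta_u\|_1\ge3R/4$ and $\|\widehat\beta_u\|_2\ge3\|\beta_0\|_2/4$. Therefore
$$\mathrm{Pen}(\widehat\beta)-\mathrm{Pen}(\theta)\ge\tfrac12\lambda_1R+\tfrac12\lambda_2\|\beta_0\|_2^2. \tag{6}$$
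Viewed as a coefficient vector, $\theta$ has the same residuals as $\widehat\beta$ on all rows except the peak rows.

*Step 2: comparison with an interpolant.* On dense rows $y_i=e_i$. Put $\eta_i=e_i\mathbf 1(|e_i|\le T)$ there. Since $b\ge(\log p)/40$, we have $\|\eta\|_*\le T\sqrt{2n/b}\le9T/\omega$. Lemma 2.2 gives $g$ with $Zg=\eta$ and
$$\|g\|_1\le C_1/\omega,\qquad\|g\|_2^2\le C_1^2n^{-3/5}\le\|\beta_0\|_2^2/4.$$
The last inequality holds for large $n$, because $\|\beta_0\|_2^2=R^2/s\ge n^{-1/2}$.

By Lemma 2.4(i), the vector $(0,0,g)$ fits at least $h$ rows exactly. Comparing its objective value with that of $\widehat\beta$ gives
$$Q(\widehat\beta)+n\lambda_1\|\widehat\beta\|_1+\tfrac14n\lambda_2\|\beta_0\|_2^2\le C_1n\lambda_1/\omega .$$
Since $\lambda_1$ and $\lambda_2$ are not both zero, we conclude that
$$\lambda_1>0,\qquad\|\theta\|_1\le\|\widehat\beta\|_1\le C_1/\omega,\qquad Q(\widehat\beta)\le C_1n\lambda_1/\omega. \tag{7}$$

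*Step 3: many trimmed rows have bounded residuals.* Comparison with the zero vector gives $Q(\widehat\beta)\le Q(0)\le2n$. Hence
$$\sum_{i\in H}(v_i^\top\theta)^2\le2Q(\widehat\beta)+2\|e\|_2^2\le8n .$$
The set $H$ contains at least $n/2-3\varepsilon n\ge0.35n$ dense rows. At most $0.08n$ of them have $|v_i^\top\theta|>10$. By (7), Lemma 2.3 applies and yields
$$|\theta_1|\le M,\qquad\|\theta_z\|_2\le M,\qquad\sum_{i\ \rm dense}|r_i|\le(M+2)n .$$
At least $\alpha n-3\varepsilon n=7\varepsilon n$ dense rows lie outside $H$. Put $A=(M+2)/\varepsilon$. At most $\varepsilon n$ dense rows have $|r_i|>A$, so the set
$$U=\{i\notin H:\ i\text{ dense},\ |r_i|\le A\}$$
has at least $6\varepsilon n$ elements.

*Step 4: the trimming threshold.* Let $t$ be the number of peak rows in $H$. On peak rows, $v_i^\top\theta$ takes at most two values. The errors of the retained peak rows therefore lie in two intervals of length $2\tau$. Lemma 2.4 gives
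$$t\le2\varepsilon n/s\le|U|,\qquad t\le C(n\tau/s+\log n). \tag{8}$$

Put $\tau_*=s(\log n)/n<1$ and $\bar\tau=\min\{\tau,1\}$, and suppose that $\tau\ge\tau_*$. On blank rows $r_i=e_i-\theta_1$, with $|\theta_1|\le M$. For $C_0$ large, Lemma 2.4(iii) shows that at least $cn\bar\tau$ blank rows have $r_i\in[\bar\tau/2,\bar\tau)$. All these rows belong to $H$, so $Q(\widehat\beta)\ge cn\bar\tau^3$. By (7),
$$\bar\tau^3\le C\lambda_1/\omega\qquad\text{whenever }\tau\ge\tau_*. \tag{9}$$

*Step 5: the exchange.* We replace the $t$ peak rows of $H$ by other rows, chosen according to the size of $\tau$.

(a) *Suppose $\tau\ge1$.* Use any $t$ rows of $U$. By (8) and (9),
$$Q(\theta)-Q(\widehat\beta)\le tA^2\le\frac{Cn}{s}\le\frac{Cn\lambda_1}{s\omega}.$$

(b) *Suppose $\tau_*\le\tau<1$.* Now (8) gives $t\le Cn\tau/s$. By Lemma 2.4(iii), at least $cn\tau$ blank rows have $r_i\in(\tau,2\tau]$. They lie outside $H$, and for $C_0$ large there are at least $t$ of them. Using $t$ of these rows and (9),
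$$Q(\theta)-Q(\widehat\beta)\le4t\tau^2\le\frac{Cn\tau^3}{s}\le\frac{Cn\lambda_1}{s\omega}.$$

In cases (a) and (b), condition (2) bounds the increase in $Q$ by $Cn\lambda_1R/C_0$. For $C_0$ large this is less than $n\lambda_1R/2$. By (6), $\theta$ then has a smaller objective value than $\widehat\beta$, a contradiction.

(c) *Suppose $\tau<\tau_*$.* Now $t\le C\log n\le Cb$. Choose $t$ rows of $U$, taking at most $\lceil t|U\cap G_l|/|U|\rceil$ from each block $G_l$. This is possible because these quotas sum to at least $t$ and none exceeds $|U\cap G_l|$. Each quota is at most $1+t/(\varepsilon b)\le C$.

Let $\eta'_i=r_i$ on the chosen rows and $\eta'_i=0$ on the other dense rows. Then $\|\eta'\|_*\le C$. Lemma 2.2 gives $g'$ with $Zg'=\eta'$, $\|g'\|_1\le C$ and $\|g'\|_2\le Cn^{-4/5}$.

Put $\beta'=\theta+(0,0,g')$. Its residuals vanish on the chosen rows and equal $r_i$ on the non-peak rows of $H$. Thus $Q(\beta')\le Q(\widehat\beta)$. Since $\|\theta_z\|_2\le M$,
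$$\mathrm{Pen}(\beta')-\mathrm{Pen}(\theta)\le C\lambda_1+C\lambda_2n^{-4/5}<\tfrac12\lambda_1R+\tfrac12\lambda_2\|\beta_0\|_2^2 .$$
The strict inequality uses $\lambda_1>0$, $R\ge C_0$ and $\|\beta_0\|_2^2\ge n^{-1/2}$. With (6), this again contradicts the minimality of $\widehat\beta$.

*Step 6: conclusion.* Assumption (5) is false, so $\|\theta\|_2^2\ge\|\theta_u\|_2^2>\|\beta_0\|_2^2/16$. For PE, keep only the signal rows. Lemma 2.4(i) and the identity $\sum_j(a_j^\top\theta_u)^2=s\|\theta_u\|_2^2$ give
$$\mathrm{PE}\ge\frac{\varepsilon}{4s}\sum_{j=1}^s\sum_{\pm}\big(\theta_1\pm\varepsilon^{-1/2}a_j^\top\theta_u\big)^2\ge\frac{\|\theta_u\|_2^2}{2}\ge\frac{\|\beta_0\|_2^2}{32}.\qquad\square$$

**Proof of Proposition 2.1**

The vector $X\beta_0$ is supported on $n/s$ rows, which we again call peak rows. With probability at least $1-1/n$, we have $\|e\|_2^2\le2n$ and at most $0.4n$ errors satisfy $|e_i|<1/2$. On this event, $\|e_H\|_2^2\ge n/40$ for every $H$ with $|H|\ge n/2$.

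Define $\theta$, $r$ and $H$ as in the preceding proof, and suppose that $\|\theta\|_2\le\min\{\|\beta_0\|_2/4,\,1/20\}$. Since $\|X\theta\|_2=\sqrt n\|\theta\|_2$, we get $\|r_H\|_2\ge\sqrt n/10$ and $\|r\|_2^2\le3n$.

The vector $\widehat\beta$ minimizes the lasso criterion on $H$, so $\|X_H^\top r_H\|_\infty\le n\lambda_1/2$. Orthogonality gives $\|X_H^\top r_H\|_2=\sqrt n\|r_H\|_2$. Hence $\lambda_1\ge1/(5\sqrt n)$.

At least $\alpha n/2$ rows outside $H$ have $r_i^2\le6/\alpha$. As $s\ge4/\alpha$, at least $n/s$ of them are not peak rows. Exchanging the retained peak rows for such rows gives $Q(\theta)-Q(\widehat\beta)\le6n/(\alpha s)$. The calculation behind (6) shows that the penalty term falls by at least $n\lambda_1R/2\ge\sqrt nR/10$. This exceeds $6n/(\alpha s)$, a contradiction. □

**Proof of Lemma 3.1**

Let $\rho_t(x)=\min\{x^2,t^2\}$ and $f_t(e,d)=\rho_t(e-d)-\rho_t(e)$. For all $\beta$ and $t\ge0$,
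$$Q(\beta)\ge\sum_i\rho_t(r_i(\beta))-(n-h)t^2 .$$
Equality holds when $\beta=\beta_0$ and $t=\tau_0$, the $h$th smallest $|e_i|$. Hence
$$Q(\beta_0+\theta)-Q(\beta_0)\ge\sum_if_{\tau_0}(e_i,v_i^\top\theta). \tag{10}$$
We have $P(|e_1|<1/2)<0.39$ and $P(|e_1|>T)=\alpha/10$. Therefore $\tau_0\in[1/2,T]$ with probability at least $1-2e^{-cn}$.

*The mean.* For fixed $t$ and $d$,
$$\mathbb Ef_t(e_1,d)=\int_0^t2x\,\{P(|e_1|\le x)-P(|e_1-d|\le x)\}\,dx,$$
and the integrand is nonnegative. Let $\varphi$ be the standard normal density. For $x\le1/2$,
$$P(|e_1-d|\le x)=e^{-d^2/2}\int_{-x}^x\varphi(w)\cosh(wd)\,dw\le e^{-3d^2/8}P(|e_1|\le x).$$
It follows that
$$\mathbb Ef_t(e_1,d)\ge c\min\{d^2,1\}\qquad\text{for all }t\ge1/2. \tag{11}$$

*The fluctuation.* Let $W(t,\theta)=\sum_i\{f_t(e_i,v_i^\top\theta)-\mathbb Ef_t(e_i,v_i^\top\theta)\}$. For $t\le T$, the function $f_t(e,\cdot)$ is $2T$-Lipschitz. Apply Lemma 2.1 for each $t$ in a grid of mesh $n^{-2}$ in $[1/2,T]$, and for each radius $2^j/n$ with $0\le j\le\lceil2\log_2n\rceil$. The total failure probability is at most $n^{-3}$.

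Rounding $t$ to the grid changes $W$ by at most $8T/n$. For $\|\theta\|_1>n$ we use the trivial bound $|W|\le2T^2n$. Altogether, for a suitable constant $\Lambda$,
$$|W(t,\theta)|\le\tfrac12\Lambda n\omega\|\theta\|_1\qquad\text{for all }t\in[1/2,T]\text{ and }\|\theta\|_1\ge1/n. \tag{12}$$

*Conclusion.* Let $\theta=\widehat\beta-\beta_0$ have $\|\theta\|_1\ge1/n$. By (10)–(12) and the minimality of $\widehat\beta$,
$$0\le c\sum_i\min\{(v_i^\top\theta)^2,1\}\le n\lambda_1\big(\tfrac12\|\theta\|_1+\|\beta_0\|_1-\|\widehat\beta\|_1\big).$$
The difference $\|\beta_0\|_1-\|\widehat\beta\|_1$ is bounded above by each of
$$2\|\beta_0\|_1-\|\theta\|_1,\qquad2\|\theta_S\|_1-\|\theta\|_1,\qquad\|\theta\|_1 .$$
These three bounds give (3). □

**Proof of Theorem 3.1**

For a bounded design with i.i.d. rows, Hoeffding's inequality gives, with probability at least $1-2p^{-6}$,
$$\max_{j,l}\big|(X^\top X/n-\mathbb E[v_1v_1^\top])_{jl}\big|\le4K^2\omega. \tag{13}$$

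(i) Condition on $X$ and apply Lemma 3.1. If $\|\theta\|_1<1/n$, both errors are at most $K^2/n^2\le C\Psi$. Otherwise $|v_i^\top\theta|\le4KR$ for all $i$, and (3) gives
$$\mathrm{PE}\le\frac{16K^2R^2}{n}\sum_i\min\{(v_i^\top\theta)^2,1\}\le CR^2\min\{1,R\omega\}=C\Psi .$$
For i.i.d. rows, (13) gives $\mathrm{PE}_{\rm out}\le\mathrm{PE}+64K^2R^2\omega$. Since $\omega\le1\le R$, we have $R^2\omega\le\Psi$.

(ii) Let $s$ be the smallest power of two that is at least $C_0\max\{1,1/(R\omega)\}$. If $R\ge2C_0$, then (2) holds for large $n$. Moreover $\|\beta_0\|_2^2=R^2/s\ge\Psi/(2C_0)$, so Theorem 2.1 gives both lower bounds.

By Markov's inequality, the conditional failure probability given $X$ exceeds $1/n$ only on a set of designs of probability at most $1/n$. Any realization outside this set serves as a fixed design. □

**Proof of Theorem 3.2**

(i) Incoherence bounds the column norms by $\sqrt{2n}$, so Lemma 3.1 applies. The case $\|\theta\|_1<1/n$ is immediate. Otherwise, let $H'=\{i:|v_i^\top\theta|\le1\}$. By (3), at most $CnR\omega=Cm_*$ rows lie outside $H'$, and $\|\theta\|_1\le4\sqrt s\|\theta\|_2$. Incoherence on $H'$ and (3) now give
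$$\frac{\|\theta\|_2^2}{2}\le\|\theta\|_2^2-\frac{\|\theta\|_1^2}{32s}\le\frac1n\sum_{i\in H'}(v_i^\top\theta)^2\le C\omega\sqrt s\,\|\theta\|_2 .$$
This proves (4).

(ii) Choose $s$ as in the proof of Theorem 3.1(ii). Since $R\omega\le1$, we have $s\le2C_0/(R\omega)$. Fix a realization of $\mathcal D_s$ that satisfies (13) and has conditional failure probability at most $1/n$ in Theorem 2.1.

Deleting $m$ rows changes each entry of $X^\top X/n$ by at most $K^2m/n$. For $m\le cm_*$, the entrywise distance to the identity is therefore at most
$$4K^2\omega+cK^2R\omega\le\frac{R\omega}{64C_0}\le\frac1{32s},$$
provided that $c$ is small and $R\ge C$. Finally, $\|\beta_0\|_2^2=R^2/s\ge R^4s\omega^2/(4C_0^2)$. □

**Proof of Corollary 3.1**

(i) Put $R=B\sqrt s\ge1$, so that $\|\beta_0\|_1\le R$. By (13), after any $Cm_*$ deletions the Gram matrix is entrywise within $C'R\omega$ of the identity. This is at most $1/(32s)$ when $n$ is at least a large multiple of $B^2s^3\log p$. Apply Theorem 3.2(i) conditionally on $X$.

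(ii) Let $s'$ be the smallest power of two that is at least $\max\{C_0^2,(C_0/(B\omega))^{2/3}\}$, and put $R=B\sqrt{s'}$. Then $R\ge C_0$, $s'R\omega\ge C_0$, and $C_0\le s'\le Cn^{1/3}\le\sqrt n$. If $s\ge2C_0^2$ and $n\le B^2s^3(\log p)/(8C_0^2)$, then also $s'\le s$. Apply Theorem 2.1 to $\mathcal D_{s'}$, whose signal has $\|\beta_0\|_2=B$. □
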